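# Limits of interval clustering: Hardness of statistical mixture learning on the line

Claude

*Autonomous unpublished manuscript*

## Abstract

Nielsen and Nock proposed to maximize the complete likelihood of a $k$-component mixture of $n$ scalar observations by dynamic programming over intervals. They require a one-parameter exponential family, or densities that pairwise cross once. We show that the mixture weights limit this method in both cases.

With prescribed weights, optimizing the components is strongly NP-hard for every family that satisfies a mild regularity condition, including unit-variance Gaussians. Under the Exponential Time Hypothesis (ETH), it needs $2^{\Omega(k)}$ time, and $n^{\Omega(q)}$ time for $q$ distinct weights. Both exponents have the optimal order for families with monotone likelihood ratio.

With free weights, we exhibit once-crossing location families, arbitrarily close to the Cauchy or the Gaussian family, for which the problem is strongly NP-hard. Under ETH, the $n^{O(k)}$ time of exhaustive search cannot be improved to $n^{o(k)}$ for them. All lower bounds concern computing the optimal log-likelihood within an additive $1/n$.

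**Key words**: Clustering, dynamic programming, statistical mixtures, Bregman divergences, NP-hardness, Exponential Time Hypothesis.

## 1 Introduction

A common way to learn a statistical mixture is to give each observation a single label and maximize the *complete likelihood* [2, 3]. For exponential families with equal weights, this is Bregman $k$-means [4]. On one hand, $k$-means is NP-hard already in the plane [5]. On the other hand, its optimal clusters on the line are intervals, which *dynamic programming* (DP) finds exactly [6]. Nielsen and Nock [1] gave a generic DP for interval clustering, and solved 1D Bregman $k$-means in $O(n^2k)$ time. This bound has since dropped to $O(nk)$ after sorting [7], and to $O(n\log n)$ [8].

Section 4 of [1] applies the DP to mixtures. It alternates between optimizing the components for fixed weights and updating the weights. The DP is stated there to be optimal under either of two conditions:

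- (a) the densities form an exponential family of order one;
- (b) any two density graphs cross at exactly one point, as in the Cauchy location family.

In this letter, we determine how far these conditions can go.

First, we study the step with *prescribed* weights. The recurrence of [1] solves it under (a) once the left-to-right order of the weights is known, but the problem leaves that order free. Theorem 1 shows that the step is strongly NP-hard for *every* family that is regular in the sense of Section 3.1. This covers Gaussians with known variance or known mean, and the Rayleigh, Laplacian location and Cauchy location families. Under ETH, the best running time for regular families of type (a) is $2^{\Theta(k)}n^{O(1)}$ in terms of $k$, and $n^{\Theta(q)}$ in terms of the number $q$ of distinct weights. For these families, optimizing weights and components *together* takes polynomial time. So the step is harder than the problem it was meant to solve.

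Second, we study that joint problem, with *free* weights, under (b). Six Cauchy observations already show that the optimal clusters need not be intervals. Theorem 2 shows that no other efficient algorithm can replace the DP under (b) alone. For any fixed rational $0<\lambda\le 1/5$, the translates of

$$
f_\lambda(x)\ \propto\ \frac{1}{1+x^2+\lambda x\,(\sin x+\sin\sqrt2x+\sin\sqrt3x)} \tag{1}
$$

satisfy (b). Yet learning their mixtures is strongly NP-hard, and under ETH it takes $n^{\Theta(k)}$ time on polynomially bounded data. The generic DP of [1] and its results on Bregman clustering are not affected.

The closest hardness result on the line that we know is for clusters of given sizes [10], where optimal clusters need not be intervals. In Theorem 1 the sizes are free and, under (a), the clusters are intervals. Approximation algorithms for the Gaussian complete likelihood, on restricted instances and in time exponential in $k$, appear in [11].

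Our second reduction borrows two ideas. Observations that can join either of two components behave like the edges in minimum entropy orientation, which is NP-hard [12]. Points on the moment curve have pairwise adjacent Voronoi cells, a classical fact of the kind used in [13] to get an $n^{\Omega(k)}$ bound for clustering with candidate centers in $\mathbb R^4$. We realize such a diagram on the line, with the translates of one unimodal density.

## 2 Mixture learning and the contiguity property

Let $x_1\le\dots\le x_n$ be the observations. Write $-\log p(x;\mu)$ as a *dissimilarity* $d(x,\mu)$ plus a term independent of $\mu$. For an exponential family of order one, we take $x$ to be the sufficient statistic and $\mu$ its mean. Then $d$ is a Bregman divergence $B_F(x:\mu)=F(x)-F(\mu)-(x-\mu)F'(\mu)$ [4]. For the location family of a density $f$ with mode $0$, we take $d(x,\mu)=g(x-\mu)$ with $g=\log(f(0)/f)$.

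Maximizing the complete likelihood amounts to minimizing

$$
E(\alpha,\mu)=\sum_{i=1}^n\ \min_{1\le j\le k}\big(d(x_i,\mu_j)-\log\alpha_j\big). \tag{2}
$$

In the *prescribed-weight problem*, the probability vector $\alpha$ is part of the input, and we minimize over the centers $\mu_j$. In the *free-weight problem*, we minimize over both. For fixed labels, the best weights are the cluster proportions.

### 2.1 What DP does solve

A family has *monotone likelihood ratio* (MLR) if $d(x,\mu)-d(x,\mu')$ is monotone in $x$ for all $\mu,\mu'$. This holds for Bregman divergences, where the difference is affine, and for log-concave location families. Break ties in Eq. 2 by index. Under MLR, one component beats another on a half-line, everywhere or nowhere, so all clusters are intervals.

Let $e_1(\mathcal C)=\min_\mu\sum_{x\in\mathcal C}d(x,\mu)$, and suppose it has been tabulated for all intervals. With free weights, a cluster costs $e_1(\mathcal C)-|\mathcal C|\log(|\mathcal C|/n)$, and the DP of [1] applies directly. This is the known shortest-path design of entropy-coded scalar quantizers [9].

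With prescribed weights, let $e(i,S)$ be the best cost of the first $i$ observations using the sub-multiset $S$ of the weights. Then

$$
e(i,S)=\min_{a\in S,\ 0\le j\le i}\big\{e(j,S\setminus\{a\})+e_1(\{x_{j+1},\dots,x_i\})-(i-j)\log a\big\},
$$

with $e(0,\emptyset)=0$ and $e(i,\emptyset)=\infty$ for $i>0$. Counting the sub-multisets gives:

**Lemma 1.** *For an MLR family with $e_1$ tabulated, the free-weight problem takes $O(n^2k)$ operations. The prescribed-weight problem with $q$ distinct weights takes $O(qn^2\min\{2^k,(k+1)^q\})$ operations.*

### 2.2 One crossing does not give contiguity

Condition (b) is weaker than MLR, because it says nothing about *weighted* densities. Take the Cauchy family $g(x)=\log(1+x^2)$ with $k=2$, free weights and the data $\{0,0,0,D,D,10D\}$, and let $D\to\infty$.

Up to a common factor, the clustering $\{0,0,0\},\{D,D,10D\}$ has complete likelihood $(1+o(1))\,3^33^3/(9D)^2\sim 9/D^2$. Every other interval clustering leaves two observations at distance at least $D/2$ from their centers, so its likelihood is $O(D^{-4})$. But $\{0,0,0,10D\},\{D,D\}$ achieves $4^42^2/(1+100D^2)\sim10.24/D^2$. Hence no interval clustering is optimal for large $D$.

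### 2.3 Conventions for the lower bounds

The family is fixed, and constants may depend on it. We assume that $d$ can be evaluated to $b$ bits in time polynomial in $b$ and the size of its arguments. To *solve* a problem means to compute the minimum of Eq. 2 within an additive $1/n$.

Our data sets consist of heavily repeated values, the *anchors*, and a few other observations, the *probes*. We describe them with real numbers. In both constructions the optimum is $O(n)$-Lipschitz, for the maximum norm, in the observations and in the prescribed log-weights, if any. We may therefore replace the observations by *distinct* rationals, and the weights by rationals (keeping equal weights equal), while moving the optimum by $o(1/n)$. Numerators and denominators of size $n^{O(1)}$ suffice, so the NP-hardness is strong.

We use the following known results.

- ETH implies that, for some $\epsilon_0>0$, 3-SAT with $m$ clauses has no $O(2^{\epsilon_0m})$-time algorithm [14].
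- Finding a $k$-clique in a graph with $\nu$ vertices is NP-hard and W[1]-hard [15]. Under ETH, it has no $\phi(k)\nu^{o(k)}$-time algorithm for any computable $\phi$ [16].

## 3 Prescribed weights: Hardness for every regular family

### 3.1 Regular families

We call a family *regular* if it has two properties:

1. $d(x,x)=0$, and $d(x,\mu)$ does not decrease as $\mu$ moves away from $x$.
2. There are constants $c,L>0$ and a compact interval $I$ of positive length, all of whose points are possible observations and centers, such that $d$ is $L$-Lipschitz in each argument on $I\times I$, and

$$
d(x,\mu')\ge d(x,\mu)+c(\mu'-\mu)^2\quad\text{whenever }x,\mu'\in I\text{ and }\mu\text{ lies between them.} \tag{3}
$$

Since $\partial_\mu B_F(x:\mu)=(\mu-x)F''(\mu)$, every Bregman divergence on an interval with continuous $F''>0$ is regular. So are the Laplacian and Cauchy location families, because $g'(u)\ge u$ on $(0,1]$. Discrete families such as the Poisson family are not covered.

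Our data will lie in $I$. By the first property, we may restrict the centers to $I$.

### 3.2 Encoding linear equations

Consider a system $As=b$ in unknowns $s_v\in\{0,1\}$. The matrix $A$ has nonnegative integer entries, rows $\ell=0,\dots,r-1$, and no zero row or column. Let $A_\ell$ be the sum of row $\ell$, and assume $0\le b_\ell\le A_\ell$. Set

$$
k=2\sum_\ell A_\ell,\qquad \Delta=\frac{|I|}{k+1},\qquad \eta=k^{-5},\qquad M=k^8 .
$$

We may assume that $k$ exceeds a large constant. Let the *sites* $a_1<\dots<a_k$ divide $I$ into pieces of length $\Delta$.

**Types and links.** Each unknown $s_v$ receives a run of consecutive sites. For each row $\ell$, the run contains $A_{\ell v}$ pairs of consecutive sites. The first site of a pair has *type* $2\ell$, and the second has type $2\ell+1$. Neighboring sites of the same run are *linked*. Let $\tau_t$ be the type of site $t$, and $\deg_t\le2$ its number of links.

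**Weights.** We prescribe $\alpha_j\propto e^{\eta z_j}$ for integer *levels* $z_j$. For each row $\ell$:

- the levels $4\ell+1$ and $4\ell+2$ occur $b_\ell$ times each;
- the levels $4\ell$ and $4\ell+3$ occur $A_\ell-b_\ell$ times each.

This gives $k$ weights with $q\le4r$ distinct values, and $0\le z_j<2k$. We drop the normalizing constant from Eq. 2, so that $-\log\alpha_j$ becomes $-\eta z_j$.

**Data.** The anchor at $a_t$ has $M+8\tau_t+2-\deg_t$ copies. For each link $(t,t+1)$, we place two probes at a point $x\in[a_t,a_{t+1}]$ such that

$$
d(x,a_t)-2\eta\tau_t=d(x,a_{t+1})-2\eta\tau_{t+1}. \tag{4}
$$

Such a point exists and is found by bisection. Indeed, $d(x,a_t)-d(x,a_{t+1})$ passes from at most $-c\Delta^2$ to at least $c\Delta^2$, while $2k\eta=o(\Delta^2)$. In total, $k^9\le n\le2k^9$.

### 3.3 The anchors pin the centers

Call a solution *pinned* if it has one center at each site. A pinned solution costs at most $2kL\Delta=O(1)$. We show that the best pinned solution is within $o(\eta)$ of the optimum.

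If some site has no center within $\Delta/4$, the cost is at least $Mc\Delta^2/16-2k\eta n=\Omega(k^6)$, which is worse. Otherwise, each site $a_t$ has exactly one center within $\Delta/4$. Call it $\mu_t$ and its level $z_t$, and let $\zeta=\max_t|\mu_t-a_t|$.

A copy of $a_t$ pays at least $c(\mu_t-a_t)^2-\eta z_t$ at $\mu_t$. At any other center it pays at least $9c\Delta^2/16-2k\eta$, which exceeds that bound. Now move every $\mu_t$ to $a_t$. The anchors gain at least $Mc\zeta^2$, and each of the at most $2k$ probes loses at most $L\zeta$. The cost therefore rises by at most

$$
2kL\zeta-Mc\zeta^2\le \frac{k^2L^2}{cM}=o(\eta).
$$

### 3.4 The cost of a pinned solution

A pinned solution is an assignment $t\mapsto z_t$ of the prescribed levels to the sites. Put $u_t=z_t-2\tau_t$. Each copy of $a_t$ pays $-\eta z_t$.

By Eq. 3 and $2k\eta<c\Delta^2$, a probe uses one of the two sites of its link. By Eq. 4, the two probes of a link together pay a constant minus

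$$
2\eta\max\{u_t,u_{t+1}\}=\eta\,(u_t+u_{t+1}+|u_t-u_{t+1}|).
$$

The terms $-\deg_t$ in the anchor sizes cancel the linear part of this expression, up to a constant. The sums $\sum_t z_t$ and $\sum_t z_t^2$ do not depend on the assignment. Also, $u_t(u_t-1)=z_t^2-(4\tau_t+1)z_t+2\tau_t(2\tau_t+1)$. Hence the cost is $E_0+\eta\Phi$, where $E_0$ is an explicit constant and

$$
\Phi=2\sum_t u_t(u_t-1)+\sum_{\text{links}}\big(1-|u_t-u_{t+1}|\big).
$$

Every integer $u$ satisfies $|u-\frac12|\le\frac12+\frac12u(u-1)$. By the triangle inequality and $\deg_t\le2$, we get $\Phi\ge\sum_tu_t(u_t-1)\ge0$. So the integer $\Phi$ vanishes exactly when all $u_t$ lie in $\{0,1\}$ and alternate along each run.

In that case, let $s_v$ be the first value of $u_t$ in run $v$. The sites of type $2\ell$ in this run have level $4\ell+s_v$, and those of type $2\ell+1$ have level $4\ell+3-s_v$. For any binary vector $s$, these levels form the prescribed multiset if and only if $As=b$. We have proved:

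**Lemma 2.** *If $As=b$ has a binary solution, the optimum is at most $E_0$. Otherwise it is at least $E_0+(1-o(1))\eta$.*

Since $1/n=o(\eta)$, solving the prescribed-weight problem decides the system.

### 3.5 From satisfiability to linear equations

Take a 3-SAT formula with $m$ clauses. Use one unknown per literal, with the equations $s_y+s_{\bar y}=1$. For each clause, require that its three literals and two new unknowns sum to $3$. This system has a binary solution exactly when the formula is satisfiable. It has at most $4m$ rows, each of sum at most $5$. Thus $k=O(m)$ and $n=m^{O(1)}$, which gives NP-hardness and the lower bound in $k$.

To make $q$ small, we use the standard packing of equations into digits. Fix $q$, and split the rows into $r=\lfloor q/4\rfloor$ nearly equal groups. Replace each group by the sum of its equations with multipliers $1,6,6^2,\dots$. No carry occurs, so the binary solutions do not change.

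Now $k$, $n$ and the time of the reduction are all $2^{O(m/q)}$, up to factors depending only on $q$. An $O(n^{\epsilon q})$-time algorithm would thus solve 3-SAT in time $2^{O((\epsilon+1/q)m)}$. This contradicts ETH for small $\epsilon$ and large $q$. We conclude:

**Theorem 1.** *For every regular family, the prescribed-weight problem is strongly NP-hard. Under ETH:*

1. *it cannot be solved in time $2^{o(k)}n^{O(1)}$;*
2. *there is $\epsilon>0$ such that, for every large enough fixed $q$, instances with at most $q$ distinct weights cannot be solved in time $O(n^{\epsilon q})$.*

*If the family also has MLR, Lemma 1 matches both exponents up to constant factors.*

## 4 Free weights: Hardness for densities that cross once

### 4.1 The densities

Let $\omega=(1,\sqrt2,\sqrt3)$ and $\psi(x)=\sum_{l=1}^3\sin\omega_lx$. Let $f$ be a positive, even, differentiable density that strictly decreases on $[0,\infty)$. Two translates of $f$ meet only at the midpoint of their centers, so (b) holds.

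We assume that $g=\log(f(0)/f)$ satisfies, for some $c,L>0$,

$$
g(x)\ge cx^2\ \text{ on }[-1,1],\qquad |g'(x)|\le \frac{L}{1+|x|}\ \text{ on }\mathbb R. \tag{5}
$$

We also assume that, for a constant $g_\infty$ and a rational $\lambda>0$,

$$
g(x)=g_\infty+2\log x+\lambda\frac{\psi(x)}{x}+O(x^{-2})\qquad(x\to+\infty). \tag{6}
$$

The density $f_\lambda$ of Eq. 1 qualifies. Indeed, $|\psi'|\le4.15$ and $|\psi(x)|\le4.15|x|$. For $\lambda\le1/5$ and $x>0$, the derivative of its denominator therefore lies between $x/3$ and $4x$. This gives the monotonicity and Eq. 5, and expanding the logarithm gives Eq. 6. As $\lambda\to0$, $f_\lambda$ tends to the Cauchy density, uniformly and in $L^1$.

If $\varphi$ is the standard Gaussian density, then $(1-\epsilon)\varphi+\epsilon f_\lambda$ also qualifies for every rational $0<\epsilon<1$, since $\varphi$ and $\varphi'$ are negligible in the tails.

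### 4.2 Choosing three phases with one observation

We need Kronecker's approximation theorem with a polynomial bound, and we follow the classical kernel argument [17]. Let $\delta$ be the reciprocal of a large integer, $N=\delta^{-3}$ and $T=\delta^{-19}$.

Take a nonzero $\mathbf m\in\mathbb Z^3$ with $\|\mathbf m\|_\infty\le N$. The four numbers $m_1\pm m_2\sqrt2\pm m_3\sqrt3$ have modulus at most $5N$, and their product is a nonzero integer. Hence $|\mathbf m\cdot\omega|\ge(5N)^{-3}$.

The kernel $W(\mathbf y)=\prod_l\cos^{2N}(y_l/2)$ has frequencies $\|\mathbf m\|_\infty\le N$. Its Fourier coefficients are nonnegative and sum to $1$, and the constant one is at least $(2N+1)^{-3}$. So, for any $\mathbf p\in\mathbb R^3$, the mean of $W(x\omega-\mathbf p)$ over any interval of length $T$ is at least

$$
(2N+1)^{-3}-2(5N)^3/T\ \ge\ \delta^9/30 .
$$

On the other hand, if some $y_l$ is at distance at least $\delta$ from $2\pi\mathbb Z$, then $W(\mathbf y)\le e^{-N\delta^2/4}<\delta^9/30$. Therefore:

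**Lemma 3.** *For every $\mathbf p\in\mathbb R^3$, every interval of length $T$ contains a point $x$ such that $x\omega$ is within $\delta$ of $\mathbf p$ in each coordinate, modulo $2\pi$.*

Scanning a grid of mesh $\delta$ finds a point with error $O(\delta)$ in time polynomial in $1/\delta$.

### 4.3 Making all Voronoi cells pairwise adjacent

We now place $k$ weighted translates so that each pair is tied somewhere while all the others are worse. Let $K\ge k$ be a large integer, and set

$$
\rho=K^{-8},\qquad\delta=K^{-20},\qquad T=\delta^{-19},\qquad R=T^4,\qquad M=T^9.
$$

Asymptotic notation refers to $K\to\infty$. For $v=1,\dots,k$, put

$$
\mathbf p_v=\rho\,(v,v^2,v^3),\qquad w_v=\rho^2v^4-\tfrac12\|\mathbf p_v\|^2 .
$$

By Lemma 3, choose $a_v\in[R+(2v-1)T,\,R+2vT]$ with $a_v\omega\equiv\mathbf p_v+O(\delta)$ modulo $2\pi$. These points are at least $T$ apart. Let $M_v$ be an integer within $1$ of $M(a_v/R)^2e^{-\lambda w_v/R}$, so that $M_v=M(1+O(kT^{-3}))$. Define

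$$
G_v(x)=g(x-a_v)-\log M_v .
$$

For $|x|\le T+1$ we have $2\log(a_v-x)=2\log a_v-2x/R+O(kT^2/R^2)$. Since $g$ is even, Eq. 6 gives

$$
G_v(x)=C(x)+\frac\lambda R\big(\psi(a_v-x)+w_v+O(\delta)\big), \tag{7}
$$

where $C(x)$ does not depend on $v$.

Fix a pair $i<j$, and expand

$$
(v-i)^2(v-j)^2=v^4-c_3v^3-c_2v^2-c_1v+i^2j^2 .
$$

Put $\mathbf r_{ij}=\rho\,(c_1,c_2,c_3)$, which has norm $O(\rho K^3)$. By Lemma 3, choose $x_{ij}\in[0,T]$ with $x_{ij}\omega\equiv\mathbf r_{ij}+\frac\pi2(1,1,1)+O(\delta)$. Let $I_{ij}$ be the interval of points $x=x_{ij}+\xi$ with $|\xi|\le\rho/(20K^3)$.

For such a point, write $\mathbf r=\mathbf r_{ij}+\xi\omega$. Since $(\rho K^3)^4=\delta$, we have

$$
\psi(a_v-x)=-\sum_{l=1}^3\cos(p_{v,l}-r_l)+O(\delta)=-3+\tfrac12\|\mathbf p_v-\mathbf r\|^2+O(\delta).
$$

Substituting in Eq. 7, and using $\rho^2v^4-\mathbf r_{ij}\cdot\mathbf p_v=\rho^2\big((v-i)^2(v-j)^2-i^2j^2\big)$, we obtain

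$$
G_v(x)=\tilde C(x)+\frac\lambda R\Big(\rho^2(v-i)^2(v-j)^2-\xi\,\omega\cdot\mathbf p_v+O(\delta)\Big),
$$

where $\tilde C(x)$ does not depend on $v$.

The first term in the parentheses vanishes for $v\in\{i,j\}$, and is at least $\rho^2=K^{-16}$ otherwise. The second has modulus at most $\rho^2/4$. Moreover, $\omega\cdot(\mathbf p_j-\mathbf p_i)\ge4\rho$. So at the two ends of $I_{ij}$, the second term separates $i$ from $j$ by at least $K^{-19}/5$, with opposite signs. These margins dominate the error $O(\delta)=O(K^{-20})$. With $\gamma=\delta/R$, we have proved:

**Lemma 4.** *For large $K$ and all $i<j$, we have $G_v\ge\max\{G_i,G_j\}+\gamma$ on $I_{ij}$ for every $v\notin\{i,j\}$. The difference $G_i-G_j$ is at most $-\gamma$ at one end of $I_{ij}$ and at least $\gamma$ at the other.*

### 4.4 Encoding a graph

Let a graph on the vertices $1,\dots,\nu$ be given, in which we seek a clique of size $k-1$. We may assume $16\le k\le\nu+1$. Let $K$ be the larger of $\nu+1$ and a large constant.

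Give vertex $y$ the code $\kappa(y)=y+2\nu y^2$, which is at most $Q=3\nu^3$. This is the usual quadratic Sidon set. A difference $\kappa(y)-\kappa(y')$ determines $y-y'$ by reduction modulo $2\nu$, and then $y^2-y'^2$. A nonzero difference therefore determines $(y,y')$.

For $i<j$, define a penalty $\chi_{ij}:\{-Q,\dots,Q\}\to\{0,1\}$ as follows.

- If $j=k$, then $\chi_{ij}(t)=0$ exactly when $t$ is the code of a vertex.
- If $j<k$, then $\chi_{ij}(t)=0$ exactly when $t=\kappa(y)-\kappa(y')$ for two adjacent vertices $y,y'$.

**Data.** The anchor at $a_v$ has $M_v$ copies. For each pair $i<j$ and each $l=-Q+1,\dots,Q$, we place one probe $x\in I_{ij}$ such that

$$
M\big(G_i(x)-G_j(x)\big)=\theta_{ij,l}:=k\big(l-\tfrac12\big)+\chi_{ij}(l)-\chi_{ij}(l-1). \tag{8}
$$

Lemma 4 and bisection provide this point, because $|\theta_{ij,l}|=O(K^4)$ and $M\gamma=T^5\delta$ is much larger. The values $\theta_{ij,l}$ increase with $l$. There are $m=k(k-1)Q=O(K^5)$ probes, and $8M\le n\le K^{O(1)}$.

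### 4.5 The anchors pin the centers

Call a labeled solution *pinned* if it has $k$ components with $\mu_v=a_v$, all copies of $a_v$ have label $v$, and the weights are the cluster proportions. We show that the best pinned solution is within $o(1/M)$ of the optimum, even if more than $k$ components are allowed.

Let $S=\sum_vM_v$, $\bar\alpha_v=M_v/S$ and $E_A=-\sum_vM_v\log\bar\alpha_v$. The parameters $(\bar\alpha,a)$ cost at most $E_A+O(m\log T)$. Consider any mixture that does at least as well. Label each observation with its best component, giving equal observations the same label.

**Each anchor has its own nearby component.** Let $-\log\beta_v$ be the cost of one copy of $a_v$, and put $\varepsilon=e^{-g(T/2)}=O(T^{-2})$. An anchor whose center is at distance at least $T/2$ has $\beta_v\le\varepsilon$. The other anchors use distinct components, and each has $\beta_v$ at most the weight of its component. Hence $\sum_v\beta_v\le1+k\varepsilon$.

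Suppose that $\beta_u\le\varepsilon$ for some $u$. Applying $\log y\ge1-1/y$ to the terms $v\ne u$, we find that the cost of the anchors exceeds $E_A$ by

$$
\sum_vM_v\log\frac{\bar\alpha_v}{\beta_v}\ \ge\ M_u\Big(\log\frac{\bar\alpha_u}{\varepsilon}-1\Big)-Sk\varepsilon\ \ge\ M .
$$

This is impossible, since probes have nonnegative cost and $m\log T=o(M)$. So, after renumbering, anchor $v$ has label $v$, and $\zeta=\max_{v\le k}|\mu_v-a_v|<T/2$.

**Extra components do not help.** Replace the weights by the cluster proportions. A probe in a component with no anchor pays at least $\log(n/m)\ge9\log T-\log m$. In component $1$ it would pay at most $8\log T+\log k+O(1)$, which is less. Move all such probes there and update the weights again.

**The centers can be moved to the anchors.** Set $\mu_v=a_v$ and keep the labels. By Eq. 5, the anchors gain at least $\frac12cM\min\{\zeta^2,1\}$. Each probe stays at distance at least $R/2$ from its center, so it loses at most $2L\zeta/R$. If $\zeta\ge1$, the cost decreases. If $\zeta<1$, it rises by $O(m^2/(MR^2))=o(1/M)$, as required.

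### 4.6 The cost of a pinned solution

Let $\ell(x)$ be the label of probe $x$, and let $m_v$ be the number of probes with label $v$. With $h(y)=y\log y$, the cost is

$$
n\log n-\sum_vh(M_v+m_v)+\sum_{\text{probes}}g(x-a_{\ell(x)}).
$$

Taylor's formula and $M_v=M(1+O(kT^{-3}))$ give

$$
\sum_v h(M_v+m_v)=\sum_v\Big(h(M_v)+m_v(1+\log M_v)+\frac{m_v^2}{2M}\Big)+o(1/M).
$$

So, up to an explicit constant and an error $o(1)$, $M$ times the cost equals

$$
M\sum_{\text{probes}}G_{\ell(x)}(x)-\frac12\sum_vm_v^2 . \tag{9}
$$

We minimize Eq. 9 over the labels. By Lemma 4 and $M\gamma>m^2$, a minimizer gives every probe of the pair $i<j$ the label $i$ or $j$. Say that $Q+t_{ij}$ of them have label $i$, and put $t_{ji}=-t_{ij}$ and $t_{ii}=0$.

For a given $t_{ij}$, it is best to give label $i$ to the probes with the smallest $\theta_{ij,l}$. By Eq. 8, this pair then contributes to the first sum of Eq. 9 a constant plus

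$$
\sum_{l\le t_{ij}}\theta_{ij,l}=\frac k2t_{ij}^2+\chi_{ij}(t_{ij})-\frac k2Q^2-\chi_{ij}(-Q).
$$

For the second sum, we have $m_i=(k-1)Q+\sum_jt_{ij}$ and $\sum_{i,j}t_{ij}=0$. We now use an identity for antisymmetric arrays, familiar from combinatorial Hodge theory [18]:

$$
k\sum_{i<j}t_{ij}^2-\sum_i\Big(\sum_jt_{ij}\Big)^2=\sum_{i<j<v}(t_{ij}+t_{jv}+t_{vi})^2 .
$$

Indeed, on both sides each $t_{ij}^2$ has coefficient $k-2$, and each product $t_{ij}t_{iv}$ with $j\neq v$ has coefficient $-2$.

The optimum of the free-weight problem is therefore $E_0+(\min_t\Psi(t)+o(1))/M$, where $E_0$ is an explicit constant and

$$
\Psi(t)=\frac12\sum_{i<j<v}(t_{ij}+t_{jv}+t_{vi})^2+\sum_{i<j}\chi_{ij}(t_{ij}).
$$

Suppose that $\Psi(t)=0$. Then $t_{ik}=\kappa(y_i)$ for some vertices $y_1,\dots,y_{k-1}$. The triples containing $k$ force $t_{ij}=\kappa(y_i)-\kappa(y_j)$ for $i<j<k$. Since $\chi_{ij}(t_{ij})=0$, the Sidon property shows that $y_i$ and $y_j$ are adjacent, so these vertices form a clique. Conversely, the same formulas turn a clique into an array with $\Psi(t)=0$. If there is no clique, then $\min\Psi\ge\frac12$.

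Since $1/n\le1/(8M)$, solving the free-weight problem decides whether the clique exists. The reduction runs in time $\nu^{O(1)}$, with an exponent independent of $k$.

For the upper bound, try all weight vectors made of multiples of $1/n$, and all centers on a grid of mesh $1/(2Ln^2)$ covering the data. Since $g$ is $L$-Lipschitz, the best trial is within $1/(2n)$ of the optimum. We conclude:

**Theorem 2.** *Let $f$ be any density as in Section 4.1, for example $f_\lambda$. Its translates pairwise cross exactly once. Its free-weight problem has the following complexity:*

1. *It is strongly NP-hard, also when the number of components is unrestricted.*
2. *It is W[1]-hard with parameter $k$. Under ETH, it cannot be solved in time $\phi(k)\,n^{o(k)}$ for any computable $\phi$.*
3. *It can be solved in time $n^{O(k)}$ when the observations are bounded by $n^{O(1)}$.*

## 5 Conclusion

We gave two limits on learning mixtures by interval clustering. First, contiguity does not make the prescribed-weight problem tractable: it is strongly NP-hard for every regular family. For regular MLR families, a DP that records which weights have been used has exponents of optimal order under ETH. Second, a single crossing of the unweighted densities does not make the free-weight problem tractable. For arbitrarily small perturbations of the Cauchy or Gaussian density, exhaustive search has an exponent of optimal order under ETH. Monotone likelihood ratio, which controls the crossings of the *weighted* densities, is a valid replacement for that condition.

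Our reductions have inverse-polynomial gaps, so they do not rule out a small constant error per observation in polynomial time. For the unperturbed Cauchy family with free weights, we proved only that interval clusterings can be suboptimal.
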